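# Local Information Suffices for the Do-Calculus: Tight Bounds for Joint and Conditional Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local causal discovery finds the parents, children and siblings of a variable without learning the rest of the graph. For a single treatment, a few more conditional independence (CI) tests in this neighborhood decide whether its effect is identifiable. We determine what the same decision costs for an arbitrary query $p(\mathbf y\mid do(\mathbf x),\mathbf z)$ on $n$ variables. Our main result is that, given the parents of the intervened variables, any d-separation in the post-intervention graph can be decided with $3n^2$ observational CI tests, however dense the graph is. Together with a new local criterion, this gives a sound and complete identification method. For a fixed number of treatments and siblings, the number of tests needed after local discovery is $O(1)$ for one treatment, $\Theta(n)$ for joint effects, and $\Theta(n^2)$ for joint conditional effects. For joint effects the method also returns the optimal adjustment set whenever a valid set exists. With two treatments, no tests within any fixed distance of the targets can decide identifiability.

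## 1 INTRODUCTION

When the causal graph is unknown, a causal query is usually answered by learning the graph and then applying a graphical criterion. Learning the graph can take exponentially many CI tests (Franquesa Monés et al., 2026), even if its difficult part lies far from the treatment. Local causal discovery instead learns only the edges at a target variable (Wang et al., 2014).

Schubert et al. (2026) show that such information goes a long way. Their algorithm LOAD decides whether the effect of $X$ on $Y$ is identifiable and, if so, finds the optimal adjustment set. It rests on a local amenability test (their Lem. 4.3): the effect of a possible ancestor $X$ is identifiable iff every sibling $V$ of $X$ satisfies $V\perp Y\mid Pa(V)\cup\{X\}$.

This test uses conditioning on $X$ as a substitute for intervening on $X$. With two treatments the substitution fails. In the graph
$$X_1 - V\to B\leftarrow U\to Y,\qquad B\to X_2\to Y,$$
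the joint effect of $(X_1,X_2)$ on $Y$ is identifiable, yet $V$ and $Y$ are dependent given every set that omits $U$. We therefore ask: *given local information about the treatments, how many observational tests does it take to imitate an intervention on them, and to decide whether an arbitrary effect is identifiable?*

Our contributions are:

- We show that $3n^2$ observational tests decide any d-separation in the post-intervention graph, with no sparsity assumption (Thm. 4.2).
- We characterize identifiability of $p(\mathbf y\mid do(\mathbf x),\mathbf z)$ by two such separations per sibling (Thm. 4.1), and obtain a sound and complete extension of LOAD (Thm. 4.3).
- We prove matching lower bounds, which also hold for randomized algorithms and for tests between sets of variables (Thms. 5.1 and 5.2).

| Query | Tests after local discovery | Can the tests stay near the targets? |
|---|---|---|
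| one treatment, any $\mathbf Z$ | at most two per sibling | yes |
| several treatments, $\mathbf Z=\emptyset$ | $\Theta(n)$ | no |
| several treatments, any $\mathbf Z$ | $\Theta(n^2)$ | no |

*Table 1: Worst-case cost of deciding identifiability. The middle row fixes the number of treatments and siblings.*

## 2 PRELIMINARIES

The data come from a directed acyclic graph (DAG) on $n$ variables $\mathbf V$. We assume causal sufficiency and faithfulness, and treat CI tests as a d-separation oracle. A test $\mathbf A\perp\mathbf B\mid\mathbf S$ is *pairwise* if $\mathbf A$ and $\mathbf B$ are single variables. If the sets overlap, we first remove $\mathbf S$ from $\mathbf A$ and $\mathbf B$. The statement is then true if one side is empty and false if the sides intersect.

Every node is its own ancestor and descendant. A set is *ancestral* if it contains its ancestors. The *family* of a node consists of the node and its parents. The *moral graph* is the undirected graph obtained by making each family a clique.

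Let $G$ be the completed partially directed acyclic graph (CPDAG) of the true DAG, and let $[G]$ be its Markov equivalence class. The *siblings* $Sib_G(X)$ are the nodes joined to $X$ by undirected edges. The connected components of the undirected edges are the *chain components*. The *local information* of $X$ consists of its parents, children and siblings in $G$.

We fix disjoint sets of treatments $\mathbf X=\{X_1,\dots,X_k\}$, outcomes $\mathbf Y$ and conditioning variables $\mathbf Z$. The set $\mathbf Z$ may contain descendants of the treatments. We write
$$Sib(\mathbf X)=\textstyle\bigcup_i Sib_G(X_i)\setminus\mathbf X,\qquad s=|Sib(\mathbf X)|,\qquad \Pi_V=Pa_G(V)\setminus\mathbf X .$$
Siblings have the same parents in $G$. So for $V\in Sib(\mathbf X)$, the set $\Pi_V$ is known from the local information of the treatments.

Each $D\in[G]$ defines $p_D(\mathbf v\setminus\mathbf x\mid do(\mathbf x))=\prod_{V\notin\mathbf X}p(v\mid pa_D(V))$.

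**Definition 2.1 (Identifiability).** The effect $p(\mathbf y\mid do(\mathbf x),\mathbf z)$ is identifiable in $G$ if, for every positive density $p$ that is Markov to $G$, all $D\in[G]$ give the same $p_D(\mathbf y\mid do(\mathbf x),\mathbf z)$.

We represent interventions by node splitting, as in Richardson and Robins (2013).

**Definition 2.2 (Split graph).** The split graph $D^*$ is obtained from $D$ by adding a childless node $X_i^\circ$ for each treatment, and redirecting all edges into $X_i$ to $X_i^\circ$.

The do-calculus (Pearl, 2009) asks for d-separations after deleting the edges into some variables and out of others. All of these are d-separations in a split graph. Ignoring $X_i^\circ$ deletes the edges into $X_i$. Conditioning on $X_i$ and using $X_i^\circ$ in its place deletes the edges out of it.

Let $D-\mathbf X$ be the subgraph induced on $\mathbf V\setminus\mathbf X$. Its skeleton and v-structures are the same for all $D\in[G]$, and so are its d-separations, which we denote by $\perp_{-\mathbf X}$. They are the d-separations of $D^*$ with $\mathbf X$ added to the conditioning set.

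## 3 RELATED WORK

**Global criteria.** Given the whole CPDAG, Perković (2020) characterizes the identifiable joint effects, and LaPlante and Perković (2025) give a complete algorithm for conditional effects. Perković et al. (2018) characterize the valid adjustment sets. Henckel et al. (2022), Rotnitzky and Smucler (2020) and Witte et al. (2020) describe the optimal one. Our criterion decides the same property as the algorithm of LaPlante and Perković, but it mentions only the query and the neighbors of the treatments. Its proof uses the cancellation of factors in a conditional distribution, as do Shpitser and Pearl (2006).

**Local methods.** For a single treatment, Maathuis et al. (2009) find the possible parent sets locally, and Fang et al. (2022) test ancestral relations locally. Gupta et al. (2023) and Schubert et al. (2026) obtain optimal adjustment sets. Recent extensions allow background knowledge (Ahn et al., 2026) or latent variables (Liu et al., 2026), again for one treatment. For several treatments, Nandy et al. (2017) observe that locally valid parent sets need not be jointly valid, and work with entire chain components. We know of no earlier method that decides joint or conditional identifiability from local information.

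**Few tests.** Shiragur et al. (2024) learn an ordered partition of any DAG with $O(n^5)$ tests by growing ancestral sets. The refinement step of our Alg. 1 follows the same idea. It builds a coarser partition tailored to one query, which makes $O(n^2)$ tests enough.

**Dormant independence.** Independences that appear only after an intervention go back to Robins (1986) and Verma and Pearl (1990); see also Shpitser and Pearl (2008). The graph in Sec. 1 is their classical example, and Thm. 5.1 builds on it. Here no variable is hidden, but restricting tests to a neighborhood has the same effect as hiding one.

## 4 METHOD

We first reduce identifiability to separations in the post-intervention graph. We then show how to decide such separations from observational tests, and combine the two results.

### 4.1 A local criterion for identifiability

**Theorem 4.1.** *The effect $p(\mathbf y\mid do(\mathbf x),\mathbf z)$ is identifiable in $G$ iff every $V\in Sib(\mathbf X)$ satisfies*
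$$\text{(a)}\ \ V\perp_{-\mathbf X}\mathbf Y\cup\mathbf Z\mid\Pi_V\qquad\text{or}\qquad\text{(b)}\ \ \{V\}\cup\Pi_V\perp_{-\mathbf X}\mathbf Y\mid\mathbf Z .$$
*If $\mathbf Z=\emptyset$, then (b) implies (a). If $k=1$, each condition is equivalent to the ordinary CI test obtained by adding $X_1$ to its conditioning set.*

The proof is in App. A.2. Reversing the edge between $V$ and a treatment changes the mechanism of $V$ under the intervention. Under (a) this change reaches neither $\mathbf Y$ nor $\mathbf Z$. Under (b) it cancels when we condition on $\mathbf Z$. For $k=1$ and $\mathbf Z=\emptyset$ we recover the amenability test of LOAD.

Since $\perp_{-\mathbf X}$ is the same throughout $[G]$, we may evaluate it in one convenient DAG. Two nodes of $Sib(\mathbf X)$ are in the same *group* if an undirected path avoiding $\mathbf X$ joins them.

**Lemma 4.1.** *From the local information of the treatments, $(k+s)^2$ pairwise tests find the groups and sets $\mathbf P_1,\dots,\mathbf P_k$ with the following property. Some $D\in[G]$ has $Pa_D(X_i)=\mathbf P_i$ for all $i$, and in $D$ every chain component containing a treatment has a treatment as its source.*

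The proof is in App. A.3.

### 4.2 Local Interventional Separation Test

Let $D$ be any DAG for which we know the parent sets $\mathbf P_i$ of the treatments. A node $v\notin\mathbf P_i$ is a descendant of $X_i$ iff $v\not\perp X_i\mid\mathbf P_i$, so $kn$ tests find all descendants. Number the treatments so that $X_i\notin De(X_j)$ for $i<j$. Let $\mathbf L_0=\mathbf V\setminus De(\mathbf X)$, and let $\mathbf L_i$ contain the non-treatments whose highest-numbered treatment ancestor is $X_i$. No edge points backwards in the sequence of *layers*
$$\mathbf L_0,\ \{X_1\},\ \mathbf L_1,\ \dots,\ \{X_k\},\ \mathbf L_k. \tag{1}$$

A layer without a treatment is *ordinary*. The union of the layers before $\mathbf L$ is an ancestral set, denoted $Past(\mathbf L)$. For an ancestral set $\mathbf W$, a node $w\in\mathbf W$ *feeds* $v\notin\mathbf W$ if some directed path from $w$ to $v$ meets $\mathbf W$ only in $w$. This holds iff $w\not\perp v\mid\mathbf W\setminus\{w\}$ (Lem. A.1).

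Given its past, an ordinary layer looks the same in $D$ and $D^*$, so connections with an endpoint in the layer can be tested directly. The difficulty is a connection between two *earlier* nodes through a conditioned collider in the layer. If these nodes are also parents of an earlier treatment, they are dependent in $D$ whether or not the connection exists. The Local Interventional Separation Test (LIST) therefore first splits the layers until such connections no longer need testing.

> **Algorithm 1: LIST$(\mathbf A,\mathbf B,\mathbf S)$**
>
> ▷ **Step 1: Refine the layers.** For each ordinary layer $\mathbf L$ of (1):
> 1. Set $\mathbf W\gets Past(\mathbf L)$ and put each node of $\mathbf W\setminus\mathbf S$ in its own *class*. For $v\in\mathbf L$, let $K(v)$ be the set of classes containing a node that feeds $v$.
> 2. While $\mathbf L\cap\mathbf S\ne\emptyset$:
>    - Choose $t\in\mathbf L\cap\mathbf S$ with $|K(t)|$ smallest.
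>    - Make $\mathbf L'=\{v\in\mathbf L:K(v)\subseteq K(t)\}$ a new layer, directly before the rest of $\mathbf L$.
>    - Merge the classes in $K(t)$. Move $\mathbf L'$ from $\mathbf L$ to $\mathbf W$, give each node of $\mathbf L'\setminus\mathbf S$ its own class, and update $K$.
>
> ▷ **Step 2: Build an undirected graph $\Gamma$ on a set of terminals $\mathbf T$.**
>
> 3. Set $\mathbf T\gets\mathbf A\cup\mathbf B\cup\mathbf S$. For each $X_i^\circ\in\mathbf T$, add $\mathbf P_i$ to $\mathbf T$ and make $\{X_i^\circ\}\cup\mathbf P_i$ a clique.
> 4. For each refined ordinary layer $\mathbf L$, from last to first, with $\mathbf W=Past(\mathbf L)$ and $\mathbf T_{\mathbf L}=\mathbf T\cap\mathbf L$:
>    - For distinct $t\in\mathbf T_{\mathbf L}$ and $u\in\mathbf W\cup\mathbf T_{\mathbf L}$, if $t\not\perp u\mid(\mathbf W\cup\mathbf T_{\mathbf L})\setminus\{t,u\}$, add $u$ to $\mathbf T$ and join $t$ to $u$.
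>    - If $\mathbf L\cap\mathbf S\neq\emptyset$, join all nodes $u\in\mathbf W$ just found to each other.
> 5. Return "separated" iff $\Gamma-\mathbf S$ has no path from $\mathbf A$ to $\mathbf B$.

**Theorem 4.2.** *Let $D$ be any DAG, and suppose the parents of the treatments are known. For all node sets $\mathbf A,\mathbf B,\mathbf S$ of $D^*$, LIST correctly decides whether $\mathbf A\perp\mathbf B\mid\mathbf S$ in $D^*$. It uses at most $3n^2$ pairwise tests in $D$, including those that compute the layers.*

The proof is in App. A.4.

### 4.3 Joint LOAD

Alg. 2 combines these results. Condition (a) concerns only reachability, so it can be checked in one forward pass per sibling. All remaining instances of (b) merge into a single call to LIST.

> **Algorithm 2: Joint LOAD$(\mathbf X,\mathbf Y,\mathbf Z)$**
>
> ▷ **Step 1: Order the variables.** Run a sound and complete local discovery method on each treatment. Apply Lem. 4.1 and compute the layers (1).
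>
> ▷ **Step 2: Find the siblings that violate (a).** For each $V\in Sib(\mathbf X)$, set $\mathbf R_V\gets\{V\}$. Visit the ordinary layers $\mathbf L$ in order, starting with the layer of $V$. Add to $\mathbf R_V$ every $v\in\mathbf L$ with $v\not\perp V\mid Past(\mathbf L)\setminus\mathbf R_V$. Call $V$ *active* if $\mathbf R_{V'}$ meets $\mathbf Y\cup\mathbf Z$ for some $V'$ in its group.
>
> ▷ **Step 3: Decide identifiability.** If no sibling is active, the effect is identifiable. Otherwise, if $\mathbf Z=\emptyset$, it is not. Otherwise it is identifiable iff LIST$\big(\bigcup_{V\text{ active}}(\{V\}\cup\Pi_V),\ \mathbf Y,\ \mathbf Z\cup\mathbf X\big)$ returns "separated".
>
> ▷ **Step 4: Find the optimal adjustment set** (for an identifiable effect with $\mathbf Z=\emptyset$ and $\mathbf Y=\{Y\}$). Let $Y\in\mathbf L_r$. If $r=0$, report a null effect. Otherwise set $\mathbf T_r=\{Y\}$, and for $i=r,\dots,1$:
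> - If $t\not\perp X_j\mid Past(\mathbf L_i)$ for some $t\in\mathbf T_i$ and $j>i$, report that no valid adjustment set exists and stop.
> - Set $\mathbf T_{i-1}=\{w\in\mathbf L_{i-1}: w\not\perp Y\mid(\mathbf L_0\cup\dots\cup\mathbf L_{i-1}\cup\mathbf X)\setminus\{w\}\}$.
>
> Return $\mathbf T_0$.

**Theorem 4.3.** *Joint LOAD is sound and complete for the identifiability of $p(\mathbf y\mid do(\mathbf x),\mathbf z)$. When Step 4 applies, it correctly reports a null effect, correctly reports that no valid adjustment set exists, or returns the optimal adjustment set. After local discovery it uses $O(n^2)$ pairwise tests, and $O((k+s)n)$ if $\mathbf Z=\emptyset$.*

The proof is in App. A.5. An identifiable effect can always be computed from $p(\mathbf v)/\prod_i p(x_i\mid\mathbf p_i)$, even if no adjustment set exists.

**Computational complexity.** The only cost not bounded above is that of the $k$ local discovery calls. Unlike LOAD, the method makes no such calls at outcomes or siblings. The remaining cost does not depend on any degree or clique size elsewhere in the graph.

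## 5 LOWER BOUNDS

In this section an algorithm receives the local information of the treatments for free. It may be randomized, and must be correct with probability at least $2/3$ on every input. All instances have two treatments, one sibling and one outcome.

**Theorem 5.1.**

1. *For every $r\ge1$ there are two DAGs of maximum degree at most four such that $p(y\mid do(x_1,x_2))$ is identifiable in the CPDAG of exactly one. Both give the treatments the same local information. They agree on every test that omits one particular variable $U$, whose distance from $X_1$, $X_2$ and $Y$ exceeds $r$.*
2. *Deciding identifiability of $p(y\mid do(x_1,x_2))$ requires $\Omega(n)$ tests, even if tests between sets are allowed.*

The proof is in App. A.6. Hiding $U$ shows that Thm. 4.2 needs causal sufficiency: with one latent variable, no number of CI tests suffices.

**Theorem 5.2.** *Deciding identifiability of $p(y\mid do(x_1,x_2),\mathbf z)$ requires $\Omega(n^2)$ tests, even if tests between sets are allowed. The same holds for deciding a d-separation in the split graph of a single variable with known parents. With pairwise tests, the bound for identifiability already holds for $|\mathbf Z|=1$.*

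The proof is in App. A.7.

## 6 CONCLUSIONS

Local information about the treatments is enough to evaluate every premise of the do-calculus, and to decide every joint or conditional identification query, with polynomially many further tests. Those tests can stay in the neighborhood when there is one treatment, but not in general when there are two.

Our results count oracle tests. Some conditioning sets contain the entire past of a layer, and we have not studied finite-sample behavior. It remains open how the bounds change when the size of conditioning sets is limited.

## A PROOFS

### A.1 Useful Results from Literature

**(F1)** (Lauritzen et al., 1990.) In a DAG, $\mathbf A\perp\mathbf B\mid\mathbf S$ iff $\mathbf S$ separates $\mathbf A$ from $\mathbf B$ in the moral graph of the subgraph induced on $An(\mathbf A\cup\mathbf B\cup\mathbf S)$. Two sets are d-separated iff all pairs of their elements are.

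**(F2)** (Chickering, 1995.) An edge $A\to B$ is *covered* if $Pa(B)=Pa(A)\cup\{A\}$. Reversing a covered edge preserves Markov equivalence, and such reversals connect any two members of $[G]$.

**(F3)** (Andersson et al., 1997; Meek, 1995a.) Each chain component $C$ is chordal, and all its nodes have the same parents $Pa_G(C)$. An ordering is *perfect* if the earlier neighbors of each node form a clique. The members of $[G]$ arise by orienting each component, independently, along a perfect ordering. A chordal graph has a perfect ordering that starts with any given clique in any given order (Tarjan and Yannakakis, 1984).

In such an orientation an induced path in $C$ has no collider, and moralization adds no edge inside $C$. This has two consequences. Every connected induced subgraph of $C$ has a unique source, from which all its nodes are reachable. Also, for $\mathbf Q\subseteq C$, two nodes of $C$ are d-separated by $Pa_G(C)\cup\mathbf Q$ iff $\mathbf Q$ separates them in $C$.

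**(F4)** (Meek, 1995b.) Every DAG has a positive faithful distribution on binary variables.

**(F5)** (Perković et al., 2018; Henckel et al., 2022; Rotnitzky and Smucler, 2020.) Let $Y\in De(\mathbf X)$ in a DAG. A path from $\mathbf X$ is *proper* if only its first node is in $\mathbf X$. The *causal nodes* $Cn$ are the non-treatments on proper directed paths from $\mathbf X$ to $Y$, and $Forb=De(Cn)\cup\mathbf X$. A set is a valid adjustment set iff it avoids $Forb$ and blocks every proper non-causal path from $\mathbf X$ to $Y$. If a valid set exists, then $Pa(Cn)\setminus Forb$ is valid and has the smallest asymptotic variance.

We also use an elementary fact.

**Lemma A.1.** *Let $\mathbf W$ be ancestral, let $\mathbf S\subseteq\mathbf W$, and let $\pi$ be a path from $v\notin\mathbf W$ that is open given $\mathbf S$. If $\pi$ meets $\mathbf W$, then its first node $w$ in $\mathbf W$ feeds $v$ and is not in $\mathbf S$. Otherwise $\pi$ has no collider.*

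*Proof.* Nodes outside $\mathbf W$ have no descendants in $\mathbf S$, so they are not colliders on $\pi$. The edge at $w$ on the side of $v$ points out of $w$. Hence the subpath from $w$ to $v$ is directed, and $w$ is an endpoint or a non-collider. ∎

In particular, $w$ feeds $v$ iff $w\not\perp v\mid\mathbf W\setminus\{w\}$. Also, two nodes outside $\mathbf W$ are dependent given $\mathbf W$ iff they have a common ancestor outside $\mathbf W$.

### A.2 Proof of Thm. 4.1

For $V\in Sib(\mathbf X)$, fix a treatment $X_i$ of which it is a sibling. By (F3), some $D^V\in[G]$ orders their component starting with $X_i,V$. The edge $X_i\to V$ is then covered, and the parents of $V$ in $D^V-\mathbf X$ are $\Pi_V$. We use two observations.

- **(O1)** If (a) fails, then $V$ has a descendant in $\mathbf Y\cup\mathbf Z$ in $D^V-\mathbf X$. This is the local Markov property.
- **(O2)** If $V$ has such a descendant in $D-\mathbf X$ for some $D\in[G]$, then (a) fails. The directed path avoids $\Pi_V\subseteq Pa_D(V)$.

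**Sufficiency.** By (F2), it is enough to compare $D,D'\in[G]$ that differ by one covered reversal. If both ends of the edge are treatments, the factors of $p_D(\cdot\mid do(\mathbf x))$ do not change. If neither is, the product of their two factors does not change.

Otherwise the ends are a treatment $X_j$ and some $V\in Sib(\mathbf X)$. Then $E=D-\mathbf X$ equals $D'-\mathbf X$, and only the factor of $V$ changes. Let $\mathbf R=An_E(\mathbf Y\cup\mathbf Z)$. The interventional marginal on $\mathbf R$ is the product of the factors of $\mathbf R$, so we may assume $V\in\mathbf R$.

The family of $V$ in $E$ consists of $V$, $\Pi_V$ and some nodes of its chain component. The latter are adjacent to $X_j$, because the edge is covered, so they belong to $Sib(\mathbf X)$. By (O2), these nodes and $V$ violate (a), and therefore satisfy (b). Thus the whole family is d-separated from $\mathbf Y$ given $\mathbf Z$ in $E$.

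Delete $\mathbf Z$ from the moral graph of $E[\mathbf R]$, and let $\mathbf K$ be the union of the components that meet $\mathbf Y$. By (F1), the family of $V$ avoids $\mathbf K$. Every family in $\mathbf R$ that meets $\mathbf K$ lies in $\mathbf K\cup\mathbf Z$. So the interventional law of $\mathbf K$ given $\mathbf z$ is proportional to the product of the factors of those families. This product omits the factor of $V$, and is the same for $D$ and $D'$.

**Necessity.** Suppose $V$ violates both conditions. Let $E=D^V-\mathbf X$ and $\mathbf R=An_E(\mathbf Y\cup\mathbf Z)$. By (O1), $V\in\mathbf R$. Since (b) fails, the moral graph of $E[\mathbf R]$ has a path from $\{V\}\cup\Pi_V$ to $\mathbf Y$ that avoids $\mathbf Z$.

Form $E^+$ by adding the node $X_i$ and the single edge $X_i\to V$. In the moral graph, $X_i$ is adjacent to all of $\{V\}\cup\Pi_V$, so $X_i\not\perp\mathbf Y\mid\mathbf Z$ in $E^+$. Take a positive distribution faithful to $E^+$ by (F4), and let the other treatments be independent fair coins. The resulting $p$ is positive and Markov to $D^V$.

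Under $D^V$, the effect equals $p(\mathbf y\mid x_i,\mathbf z)$, which depends on $x_i$. After reversing $X_i\to V$, no factor of the interventional density depends on $x_i$. The two effects differ.

**Special cases.** For $\mathbf Z=\emptyset$, (b) implies (a) by weak union.

Let $k=1$, so that $X_1$ has parents $\Pi_V$ in $D^V$. Both conditions mention all of $\{V\}\cup\Pi_V$. Restoring $X_1$ and conditioning on it therefore adds only $X_1$ to the ancestral set in (F1). It adds no moral edge between other nodes, since $\Pi_V$ is already a clique through the family of $V$. So the answers are unchanged. ∎

### A.3 Proof of Lem. 4.1

Treatments $X_i,X_j$ share a chain component iff $Pa_G(X_i)=Pa_G(X_j)$ and $X_i\not\perp X_j\mid Pa_G(X_i)$. The forward direction follows from (F3). If the components differ and the parents agree, make both treatments sources of their components and apply the local Markov property. Sorting the treatments by component thus takes at most $\binom k2$ tests. By (F3), we can handle each component $C$ separately.

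Let $\mathbf N$ consist of the treatments in $C$ and their siblings. Define a graph $H$ on $\mathbf N$ by joining $u$ and $v$ iff $u\not\perp v\mid Pa_G(C)\cup(\mathbf N\setminus\{u,v\})$. Over all components this takes at most $\binom{k+s}2$ tests. By (F3), $u$ and $v$ are joined iff $C$ has a path between them with interior outside $\mathbf N$. So $H$ is connected, and it has the same separations as $C$ among subsets of $\mathbf N$. The groups are the components of $H-\mathbf X$.

The graph $H$ is chordal. Suppose it had a chordless cycle of length at least four. The neighborhood of a component of $C-\mathbf N$ is a clique of $H$, so it contains at most two nodes of the cycle. Replace each edge of the cycle that is absent from $C$ by a shortest path through such a component. Different edges use different components, and we obtain a chordless cycle in $C$, a contradiction.

Take a perfect ordering of $H$ that starts at a treatment. Name the treatments in $C$ as $X_1,\dots,X_h$ in this order. Let $\mathbf S_j$ be the earlier neighbors of $X_j$ in $H$, so $\mathbf S_1=\emptyset$. We output $\mathbf P_j=Pa_G(C)\cup\mathbf S_j$.

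All neighbors of $X_j$ in $C$ lie in $\mathbf N$, so $X_j$ has the same neighbors in $H$ and $C$. The set $\mathbf S_j$ is a clique of $H$, and also of $C$. Otherwise two non-adjacent members, a shortest path between them with interior outside $\mathbf N$, and $X_j$ would form a chordless cycle.

Let $\mathbf K_j$ be the component of $X_j$ in $C-\mathbf S_j$. In a perfect ordering, the earlier neighbors of a node separate it from all other earlier nodes. Hence $\mathbf K_j$ avoids $\{X_i\}\cup\mathbf S_i$ for $i<j$. Since $\mathbf K_1=C$, the sets $\mathbf K'_j=\mathbf K_j\setminus\bigcup_{i>j}\mathbf K_i$ partition $C$. Moreover $X_j\in\mathbf K_j'$ and $\mathbf S_j\subseteq\bigcup_{i<j}\mathbf K'_i$.

List $\mathbf K'_1,\dots,\mathbf K'_h$ in turn. Within $\mathbf K_j'$, follow a perfect ordering of $C[\mathbf S_j\cup\mathbf K'_j]$ that starts with $\mathbf S_j$ and then $X_j$. A node of $\mathbf K'_j$ has neighbors only in $\mathbf S_j$, in $\mathbf K'_j$ and in later parts. So the combined ordering is perfect. It starts with $X_1$, and the earlier neighbors of $X_j$ are exactly $\mathbf S_j$. ∎

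### A.4 Proof of Thm. 4.2

Let $\mathbf R=An_{D^*}(\mathbf A\cup\mathbf B\cup\mathbf S)$, and let $M$ be the moral graph of $D^*[\mathbf R]$. By (F1), we must decide whether $M-\mathbf S$ connects $\mathbf A$ to $\mathbf B$. Throughout we use that nodes of ordinary layers have the same parents in $D$ and $D^*$.

**Lemma A.2.** *After Step 1, no edge of $D$ points to an earlier layer. If a refined ordinary layer meets $\mathbf S$, then all nodes of its past that lie outside $\mathbf S$ and feed it belong to one component of $M-\mathbf S$. Step 1 needs at most $3\binom n2$ tests.*

*Proof.* If $u\to v$ inside the current $\mathbf L$, then $K(u)\subseteq K(v)$. So $\mathbf W\cup\mathbf L'$ is ancestral, which proves the first claim.

For the second, we maintain the invariant that every class with more than one element lies in one component of $M-\mathbf S$. Consider one iteration. Choose $t_0\in\mathbf L'\cap\mathbf S$ with no other ancestor in $\mathbf L'\cap\mathbf S$. Then $K(t_0)\subseteq K(t)$, and the minimality of $|K(t)|$ gives equality.

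Each class in $K(t)$ therefore has a member with a directed path to $t_0$ whose interior lies in $\mathbf L'\setminus\mathbf S$. These paths belong to $D^*[\mathbf R]$, because $t_0\in\mathbf S$. Their penultimate nodes are parents of $t_0$ outside $\mathbf S$, so they are equal or adjacent in $M-\mathbf S$. Hence all classes in $K(t)$ lie in one component, and the invariant is preserved. Every node of $\mathbf W\setminus\mathbf S$ that feeds $\mathbf L'$ is in one of these classes. The remainder left after the loop does not meet $\mathbf S$, so the second claim follows.

It remains to update $K$ cheaply. When a node $w$ receives its own class, test whether it feeds each $v$ in the current $\mathbf L$. After an iteration, an old class outside $K(t)$ needs no new tests. It feeds no node of $\mathbf L'$, so moving $\mathbf L'$ into $\mathbf W$ destroys none of its feeding paths.

For the merged class and each remaining $v$, retest the members not yet known to fail for $v$, and stop at the first success. A failure is permanent, because $\mathbf W$ only grows. Each pair of nodes thus accounts for at most one initial test and one failed retest. A successful retest for $v$ is charged to the pair $\{t,v\}$, which is charged once because $t$ then leaves $\mathbf L$. ∎

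**What Step 2 finds.** For a refined ordinary layer $\mathbf L$ with past $\mathbf W$, let $\mathbf A_{\mathbf L}=An_D(\mathbf T_{\mathbf L})\cap\mathbf L$. Let $M_{\mathbf L}$ be the union of the cliques on the families of the nodes of $\mathbf A_{\mathbf L}$.

Every test at this layer has ancestral set $\mathbf W\cup\mathbf A_{\mathbf L}$ in $D$. Families of nodes of $\mathbf W$ lie in $\mathbf W$, so every moral edge with an endpoint in $\mathbf L$ belongs to $M_{\mathbf L}$. By (F1),
$$t,u\text{ test as dependent}\iff M_{\mathbf L}\text{ has a }t\text{–}u\text{ path with interior in }\mathbf A_{\mathbf L}\setminus\mathbf T_{\mathbf L}. \tag{2}$$
It follows that the nodes of $\mathbf W$ found at this layer are exactly the parents of $\mathbf A_{\mathbf L}$ in $\mathbf W$. Only these nodes of $\mathbf W$ occur in $M_{\mathbf L}$, and from each of them we can follow a directed path to a first terminal in $\mathbf L$.

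Induction from the last layer now gives $\mathbf T\subseteq\mathbf R$ and $\mathbf A_{\mathbf L}=\mathbf R\cap\mathbf L$. Indeed, take a directed path in $D^*$ from a node of $\mathbf L$ to $\mathbf A\cup\mathbf B\cup\mathbf S$. Its last node in $\mathbf L$ is in the query, or is a parent of a queried $X_i^\circ$, or is a parent of a node of $\mathbf R$ in a later ordinary layer. In each case it is a terminal. The same argument shows that every treatment in $\mathbf R$ is a terminal.

Consequently $M$ is the union of the graphs $M_{\mathbf L}$ and the cliques from line 3. A non-terminal of $\mathbf L$ has edges only in $M_{\mathbf L}$.

**Edges of $\Gamma-\mathbf S$ join nodes connected in $M-\mathbf S$.** For line 3 this is immediate. For tested pairs it follows from (2), since $\mathbf S\subseteq\mathbf T$. For the remaining edges it is Lem. A.2.

**Terminals connected in $M-\mathbf S$ are connected in $\Gamma-\mathbf S$.** Cut a connecting path at its terminals. Each piece is an edge from line 3, or a path in a single $M_{\mathbf L}$ with interior in $\mathbf A_{\mathbf L}\setminus\mathbf T_{\mathbf L}$. In the latter case let $u,u'$ be its ends.

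- If one end is in $\mathbf L$, they are joined in $\Gamma$ by (2).
- If both are in $\mathbf W$ and $\mathbf L$ meets $\mathbf S$, they are joined by the last instruction of line 4.
- Suppose both are in $\mathbf W$ and $\mathbf L\cap\mathbf S=\emptyset$. The first edge of the piece lies in the family of some $c\in\mathbf A_{\mathbf L}$. Follow a directed path from $c$ to a first terminal $t\in\mathbf T_{\mathbf L}$. Both $u$ and $u'$ reach $c$, and then $t$, in $M_{\mathbf L}$ with only non-terminals in between. By (2), $\Gamma$ contains $u-t-u'$, and $t\notin\mathbf S$.

So LIST is correct. Step 2 tests each pair at most once, and the total number of tests is at most $kn+4\binom n2\le3n^2$. ∎

### A.5 Proof of Thm. 4.3

Let $D$ be the DAG from Lem. 4.1.

**Step 2.** Let $\mathbf A_V$ be the ancestors of $V$ within its own layer. We show by induction over the layers that $\mathbf R_V=De_{D-\mathbf X}(\mathbf A_V)$. In the layer of $V$ this is the last consequence of Lem. A.1.

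Let $v$ lie in a later ordinary layer $\mathbf L$. If $v\in De_{D-\mathbf X}(\mathbf A_V)$, then a collider-free path inside this set joins $v$ to $V$, and it is open given $Past(\mathbf L)\setminus\mathbf R_V$. Conversely, an open path gives a node of $\mathbf R_V$ that feeds $v$, by Lem. A.1. After its first node, the feeding path lies in $\mathbf L$, so it avoids $\mathbf X$. This completes the induction.

Now let $C$ be the chain component of $V$, let $\mathbf K$ be the component of $V$ in $C-\mathbf X$, and let $\sigma$ be the source of $D[\mathbf K]$. The source of $C$ is a treatment, so $\sigma$ has a parent in $C$, and all such parents are treatments. Thus $\sigma$ is in the group of $V$, and its parents in $D-\mathbf X$ are $\Pi_V$.

Every $V'$ in the group descends from the source of $C$, so $Pa_G(C)$ lies in layers before that of $V'$. Hence $\mathbf A_{V'}\subseteq\mathbf K$, and the union of the sets $\mathbf R_{V'}$ over the group is $De_{D-\mathbf X}(\sigma)$.

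If this set contains some $y\in\mathbf Y\cup\mathbf Z$, then $V$ and $y$ have the common ancestor $\sigma$ in $D-\mathbf X$. The paths from $\sigma$ avoid $\Pi_V$, so (a) fails. Conversely, suppose (a) fails. By (O1) and (F3), $V$ is an ancestor in $D^V-\mathbf X$ of both $\sigma$ and some $y\in\mathbf Y\cup\mathbf Z$. Then $\sigma\not\perp_{-\mathbf X}y\mid\Pi_V$, so $y\in De_{D-\mathbf X}(\sigma)$. The active siblings are therefore exactly those that violate (a).

**Step 3.** By (F1), the call to LIST checks (b) for all active siblings at once. Correctness follows from Thms. 4.1 and 4.2.

**Step 4.** The effect is identifiable, so all members of $[G]$ have the same valid adjustment sets and we may work in $D$. If $r=0$, then $Y\notin De(\mathbf X)$ and the effect is null. Otherwise $Cn=An_{D-\mathbf X}(Y)\setminus\mathbf L_0$. Each parent of a causal node is causal, a treatment, or in $\mathbf L_0$. So the set in (F5) is $\mathbf O=Pa(Cn)\cap\mathbf L_0$.

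A valid set exists iff no causal node is an ancestor of a treatment (compare Perković et al., 2018). To see this, suppose such an ancestor exists, and take a shortest directed path from a causal node $c$ to a treatment $X_j$. Then $X_j\leftarrow\cdots\leftarrow c\to\cdots\to Y$ is a proper non-causal path without colliders whose interior is forbidden. No valid set can block it.

Conversely, suppose there is no such ancestor. Follow a proper non-causal path from $Y$ against the arrows for as long as it stays in $Cn$. Either it steps to a non-collider in $\mathbf O$, or it follows an edge out of a causal node. In the second case it cannot continue along arrows to a treatment, so it reaches a collider in $De(Cn)$. This collider has no descendant in $\mathbf O$. In both cases $\mathbf O$ blocks the path.

The loop maintains two facts at the start of iteration $i$:

- no causal node after $\mathbf L_i$ is an ancestor of a treatment;
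- $Cn\cap\mathbf L_i=An(\mathbf T_i)\cap\mathbf L_i$.

Both hold for $i=r$. By Lem. A.1, the first check finds a dependence iff some node of $Cn\cap\mathbf L_i$ is an ancestor of a treatment.

Suppose it finds none. Put $\mathbf W=\mathbf L_0\cup\dots\cup\mathbf L_{i-1}\cup\mathbf X$ and $\mathbf C=Cn\setminus\mathbf W$. Then $An(\mathbf W\cup\{Y\})$ is the disjoint union of $An(\mathbf W)$ and $\mathbf C$. In its moral graph, $\mathbf C$ is connected and its neighbors are exactly $Pa(\mathbf C)\setminus\mathbf C\subseteq\mathbf W$. By (F1), $\mathbf T_{i-1}=Pa(\mathbf C)\cap\mathbf L_{i-1}$. This preserves both facts when $i>1$, and gives $\mathbf T_0=\mathbf O$ when $i=1$.

**Number of tests.** After local discovery, Step 1 uses at most $(k+s)^2+kn$ tests, Step 2 at most $sn$, and Step 4 at most $(k+1)n$. Step 3 uses at most $3n^2$, and none if $\mathbf Z=\emptyset$. Since $k+s\le n$, the bounds follow. ∎

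### A.6 Proof of Thm. 5.1

Write $\rightsquigarrow$ for a directed path with $r$ edges and new interior nodes. Let $D_0$ consist of
$$X_1\rightsquigarrow A\to B\leftarrow U\to M,\qquad B\rightsquigarrow X_2\rightsquigarrow C\to M\rightsquigarrow Y,$$
together with $m-1$ *decoys*. The decoys form a complete DAG, and each is a child of $A,B,C,M$ and $U$. The *pool* consists of $U$ and the decoys. Let $D_1$ be $D_0$ with the extra edge $A\to M$.

In both CPDAGs, the only neighbor $V$ of $X_1$ is a sibling. The v-structure at $B$ orients both edges at $X_2$. So the local information agrees. After deleting the treatments, $V$ is a source, and it is an ancestor of $Y$ only in $D_1$. By Thm. 4.1, the effect is identifiable only for $D_0$.

Consider a test that mentions the set of variables $\mathbf Q$, and apply (F1).

- **$\mathbf Q$ avoids the pool.** If $M\notin An(\mathbf Q)$, the two ancestral subgraphs are equal. Otherwise the moral graph for $D_1$ has just two extra edges, $A-M$ and $A-C$. Both can be bypassed through $U$, which is not conditioned on and is adjacent to $A$, $M$ and $C$ in both moral graphs. The answers agree.
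- **$\mathbf Q$ contains a decoy.** In both moral graphs, $A,B,C,M$ and the pool nodes in $An(\mathbf Q)$ form a clique. Pool nodes have no other neighbors, so those outside $\mathbf Q$ can be deleted. The answer depends neither on the edge $A\to M$ nor on the order of the pool.

For $m=1$ the maximum degree is at most four, and the first case proves part 1.

For part 2, take $r=1$, so that $n=m+7$, and label the pool uniformly at random. Until the algorithm makes a test whose only pool node is $U$, its answers depend neither on the labeling nor on the choice of graph. With $q$ tests, it makes such a test with probability at most $q/m$. To succeed on both graphs this probability must be at least $1/3$, so $q\ge m/3$. ∎

### A.7 Proof of Thm. 5.2

We start with a lemma on finding the middle of a hidden order.

**Lemma A.3.** *Order $m$ elements uniformly at random, where $8\mid m$. An algorithm that asks $q$ questions of the form "is this set an initial segment?" asks about the initial segment of length $m/2$ with probability at most $112q/m^2$.*

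*Proof.* Fix the randomness of the algorithm. For the analysis we disclose elements in pairs, each consisting of the first and the last undisclosed element. Let $\mathbf U$ be the undisclosed set and $u=|\mathbf U|$.

A set $\mathbf Q$ is *open* if it contains all elements disclosed at the front, none disclosed at the back, and $\emptyset\ne\mathbf Q\cap\mathbf U\ne\mathbf U$. For other sets the disclosures determine the answer. The *depth* of an open set is $d=\min(|\mathbf Q\cap\mathbf U|,|\mathbf U\setminus\mathbf Q|)$. A question is *pending* if it was answered "no" and is still open. We apply two rules.

1. If an open question of depth $d$ is answered "yes", disclose $d$ pairs. The question is then no longer open.
2. If the number of pending questions reaches $m/4$, disclose pairs until at most $m/8$ remain.

We stop once at least $m/4$ pairs have been disclosed. Before that, $u>m/2$. Given the history, the order of $\mathbf U$ is uniform, conditioned on no pending question being an initial segment. Under the uniform order, each pending question is an initial segment with probability at most $1/u$. So the conditioning event has probability at least $1/2$, and conditioning at most doubles any probability.

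Under rule 1, a question discloses in expectation at most $2d/\binom ud\le2/(u-1)\le4/m$ pairs.

For rule 2, an open set stays open only if it contains the next front element and omits the next back element. Under the uniform order this has probability at most $u/(4(u-1))\le1/3$ for $u\ge4$, and no set stays open when $u=2$. By Markov's inequality and the factor two above, rule 2 needs more than $d$ pairs with probability at most $4\cdot3^{-d}$. It therefore discloses in expectation at most $\sum_{d\ge0}\min(1,4\cdot3^{-d})<3$ pairs. It is applied at most $8q/m$ times.

The expected number of disclosed pairs is thus at most $28q/m$, so we stop with probability at most $112q/m^2$. Asking about the middle segment before stopping discloses everything under rule 1, and so forces a stop. ∎

**Tests between sets.** Let $8\mid m$, let $\mathbf Z=\{Z_1,\dots,Z_m\}$, and write $Z_{m+1}=Y$. The DAG $D_0$ has the edges

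- $V\to X_1$ and $V\to X_2\leftarrow U$;
- $X_2\to Z_j$ for all $j$, and $Z_i\to Z_j$ for all $i<j$;
- $U\to Z_j$ for odd $j$, and $V\to Z_j$ for even $j$.

Let $F_j$ be the member of $\{U,V\}$ that is not a parent of $Z_j$. Let $D_1$ be $D_0$ with the extra edge $F_h\to Z_h$, where $h=m/2$. The algorithm knows all labels except the order of $\mathbf Z$, which is uniformly random.

In both CPDAGs, $V$ is a sibling of $X_1$, and $U,V$ are parents of $X_2$. Each edge $X_2\to Z_j$ is oriented because $F_j$ and $Z_j$ are non-adjacent, except for $j=h$ in $D_1$. There, the v-structure $Z_{h-1}\to Z_h\leftarrow F_{h-1}$ and acyclicity orient it. So the local information agrees.

Condition (a) fails for $V$, as $V\to Z_2$. Condition (b) reads $V\perp_{-\mathbf X}Y\mid\mathbf Z$. By (F1), it holds iff $U$ and $V$ have no common child in $\mathbf Z$. So the effect is identifiable for $D_0$ but not for $D_1$. Likewise, $V\perp Y\mid\mathbf Z\cup\{X_2\}$ holds in the graph split at $X_2$ alone only for $D_0$.

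Consider a test $\mathbf A\perp\mathbf B\mid\mathbf S$ with disjoint sets and non-empty sides, and let $\mathbf Q=\mathbf A\cup\mathbf B\cup\mathbf S$. Its answer is known in advance if $\mathbf Q$ contains no $Z_j$, or if $V\in\mathbf S$ and one side is $\{X_1\}$.

Otherwise let $Z_j$ be the last of $Z_1,\dots,Z_{m+1}$ in $\mathbf Q$. In $D_0$, the moral graph of $An(\mathbf Q)$ is complete on $\{U,V,X_2,Z_1,\dots,Z_j\}$ except for the pair $\{F_j,Z_j\}$. This is because $U,V$ are parents of $X_2$, and $F_i,Z_i$ are parents of $Z_{i+1}$. If $X_1$ is present, it is a leaf attached to $V$.

Independence therefore requires that $Z_1,\dots,Z_{j-1}\in\mathbf S$ and $Z_j\notin\mathbf S$. So the answer is determined by asking whether $\mathbf S\cap\mathbf Z$ and $\mathbf Q\cap\mathbf Z$ are initial segments. In $D_1$ the moral graph is the same unless $j=h$. The two answers can thus differ only if $\mathbf Q\cap\mathbf Z=\{Z_1,\dots,Z_h\}$.

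A successful algorithm must make such a test on $D_0$ with probability at least $1/3$. If it makes $q$ tests, Lem. A.3 gives $224q/m^2\ge1/3$. Since $n=m+5$, we get $q=\Omega(n^2)$.

**Pairwise tests with one conditioning variable.** Let $m\ge2$. Let $D_0$ have the edges $X_1\to V\to Z\leftarrow X_2\to Y$, together with $X_2\leftarrow U_i\to Z$ and $X_2\leftarrow U_i'\to Y$ for $i=1,\dots,m$. Let $D_{ij}$ add the edge $U_i\to U'_j$.

In all these CPDAGs, $V$ is a sibling of $X_1$ and every edge at $X_2$ is oriented as given. Condition (a) fails, and (b) holds only for $D_0$.

A test that mentions $X_2$, $Y$ or $Z$ has the same moral graph in $D_0$ and $D_{ij}$, because the parents of $X_2$ form a clique. Any other pairwise test distinguishes them only if its pair is $\{U_i,U_j'\}$. For uniformly random $(i,j)$, the run on $D_0$ tests this pair with probability at most $q/m^2$. Hence $q\ge m^2/3$, where $n=2m+5$. ∎
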